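# An Elementary Proof of the Characterisation of Scale-Invariant Maximum Margin Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight vector learnt by a maximum margin method depends on how the preference inputs are scaled. For a finite consistent set of inputs, Montazery and Wilson showed that the weight vectors arising from scale factors in (0, 1] are exactly the vectors in the cone generated by the inputs that give each input a score of at least one. Their argument passes through dual cones and Farkas' lemma. This paper gives a short self-contained proof that needs neither, and needs no Lagrange multipliers. It uses the classical construction of a maximum margin vector from the point of a polytope nearest the origin. The characterisation for rescaling inputs and features together then follows by a change of variables. For infinite consistent sets of inputs, both results hold with the closed cone, and both can fail without the closure.

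## 1 Introduction

A system that learns a user's preferences often starts from a few comparisons between alternatives. Maximum margin methods such as SVMRank [Joachims, 2002] turn these into a single weight vector, which is then used to rank new alternatives. Multiplying both sides of one comparison by a positive number leaves its meaning in a linear model unchanged, but it can change the learnt vector.

For this reason, [Montazery and Wilson, 2017] considers the preferences that hold under every scaling of the inputs Λ. The central result there (Theorem 9) describes the relevant set of weight vectors:

$$\mathrm{SI}(\Lambda)=\mathrm{co}(\Lambda)\cap\Lambda^{\ge}.$$

Here Λ is finite and consistent, and the notation is recalled below. Their Theorem 13 allows the features to be rescaled as well. Their Theorem 12, which comes from [Wilson and Montazery, 2016], treats the features alone. Longer accounts of this work are [Montazery, 2018; Montazery and Wilson, 2021].

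The proof of their Theorem 9 uses five lemmas and two propositions. It starts from an optimal weight vector, restates optimality as an inclusion of dual cones, and applies Farkas' lemma (their Lemma 7) to place the vector in co(Λ). The proof given here builds a vector that lies in co(Λ) by construction, and then checks that it is optimal. The step requiring Farkas' lemma never arises.

The ingredients are known. The link between maximum margins and nearest points of convex hulls is classical [Wolfe, 1976; Bennett and Bredensteiner, 2000; Keerthi *et al.*, 2000]. The form used here, for hyperplanes through the origin, appears for example in the appendix of [Hanneke and Kontorovich, 2026]. Choosing a scaling that makes every constraint tight is the idea behind Lemma 3 of [Montazery and Wilson, 2017]. The contribution of this paper is the shorter proof obtained by combining the two, together with a direct reduction of their Theorem 13 to their Theorem 9.

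Section 2 fixes the notation. Section 3 proves the main theorem, and Section 4 deduces the results involving features. Section 5 deals with infinite sets of inputs, and Section 6 compares the proof with the alternatives. No result from the cited papers is assumed.

## 2 Maximum Margin Preferences

Let $\Lambda=\{\lambda_1,\dots,\lambda_m\}\subseteq\mathbb R^n$, with $m\ge1$, be the set of *preference inputs*. Each $\lambda_i$ is a difference $a_i-b_i$ of feature vectors, where the user prefers $a_i$ to $b_i$. Write

$$\Lambda^{\ge}=\{w\in\mathbb R^n: w\cdot\lambda_i\ge1\text{ for all }i\},\qquad \mathrm{co}(\Lambda)=\Big\{\sum_i r_i\lambda_i: r_i\ge0\text{ for all }i\Big\}.$$

Thus co(Λ) is the cone generated by Λ. We assume that Λ is *consistent*, meaning that $\Lambda^{\ge}\neq\emptyset$.

**Definition 1 ($\succcurlyeq^{mm}_\Lambda$).** The *maximum margin vector* $\omega^*_\Lambda$ is the element of $\Lambda^{\ge}$ of least Euclidean norm. For $\alpha,\beta\in\mathbb R^n$, write $\alpha\succcurlyeq^{mm}_\Lambda\beta$ when $\omega^*_\Lambda\cdot\alpha\ge\omega^*_\Lambda\cdot\beta$.

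The existence and uniqueness of $\omega^*_\Lambda$ will come out of the proof of Theorem 2.

## 3 Rescaling of Inputs

For a vector $t$ of $m$ strictly positive reals, let $\Lambda_t=\{t_1\lambda_1,\dots,t_m\lambda_m\}$. Then

$$\Lambda_t^{\ge}=\{w: w\cdot\lambda_i\ge 1/t_i\text{ for all }i\}.\tag{1}$$

This set is non-empty, since it contains a large multiple of any element of $\Lambda^{\ge}$.

**Definition 2 ($\succcurlyeq^{I}_\Lambda$ and SI(Λ)).** Write $\alpha\succcurlyeq^{I}_\Lambda\beta$ when $\alpha\succcurlyeq^{mm}_{\Lambda_t}\beta$ for every strictly positive $t$. Let $\mathrm{SI}(\Lambda)=\{\omega^*_{\Lambda_t}:t\in(0,1]^m\}$.

### 3.1 Characterisation of SI(Λ)

Both halves of the proof end with the same test for minimality.

**Lemma 1.** *Let $u\in G\subseteq\mathbb R^n$. If $w\cdot u\ge u\cdot u$ for all $w\in G$, then $u$ is the unique element of least norm in $G$.*

*Proof:* For $w\in G\setminus\{u\}$, we have $\|w\|^2-\|u\|^2=\|w-u\|^2+2(w\cdot u-u\cdot u)>0$. □

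**Theorem 2** (Theorem 9 of [Montazery and Wilson, 2017]). *For finite consistent $\Lambda\subseteq\mathbb R^n$, $\ \mathrm{SI}(\Lambda)=\mathrm{co}(\Lambda)\cap\Lambda^{\ge}$.*

*Proof:* ⊆: Fix $t\in(0,1]^m$. The convex hull $P$ of $\Lambda_t$ is compact, so it has a point $p$ of least norm. Averaging the constraints that define $\Lambda_t^{\ge}$ gives $w\cdot p\ge1$ for every $w\in\Lambda_t^{\ge}$. In particular $p\ne0$. Put

$$u=p/\|p\|^2\in\mathrm{co}(\Lambda).$$

Then $w\cdot u\ge1/\|p\|^2=u\cdot u$ for every $w\in\Lambda_t^{\ge}$.

For $x\in\Lambda_t$, the segment from $p$ to $x$ lies in $P$, so the function $s\mapsto\|p+s(x-p)\|^2$ on $[0,1]$ is least at $s=0$. Its derivative there, $2p\cdot(x-p)$, is therefore non-negative, which says that $u\cdot x\ge1$. Hence $u\in\Lambda_t^{\ge}$, and Lemma 1 gives $u=\omega^*_{\Lambda_t}$. Since each $t_i\le1$, (1) also gives $u\in\Lambda^{\ge}$.

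⊇: Given $u\in\mathrm{co}(\Lambda)\cap\Lambda^{\ge}$, put $t_i=1/(u\cdot\lambda_i)\in(0,1]$. By (1),

$$\Lambda_t^{\ge}=\{w: w\cdot\lambda_i\ge u\cdot\lambda_i\text{ for all }i\}.$$

This set contains $u$. As $u$ is a non-negative combination of the $\lambda_i$, every $w$ in the set satisfies $w\cdot u\ge u\cdot u$. Lemma 1 gives $u=\omega^*_{\Lambda_t}$. □

The two excluded cases are immediate. If Λ is inconsistent, both sides are empty. If Λ is empty, both sides equal $\{0\}$.

**Example 1.** Let $\Lambda=\{(2,0),(1,1)\}$. For $t=(1,1)$ the nearest point is $p=(1,1)$, so $\omega^*_\Lambda=(\frac12,\frac12)$. In the other direction, $u=(2,1)$ lies in $\mathrm{co}(\Lambda)\cap\Lambda^{\ge}$ and gives $t=(\frac14,\frac13)$. This scaling moves both inputs onto the line $2x+y=1$. The point of least norm on the segment joining them is $p=(\frac25,\frac15)$, and $p/\|p\|^2=u$.

The linear programming test for dominance follows.

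**Corollary 3.** *For finite consistent Λ, $\alpha\succcurlyeq^{I}_\Lambda\beta$ fails if and only if there are reals $r_1,\dots,r_m\ge0$ such that $u=\sum_i r_i\lambda_i$ satisfies $u\cdot\beta>u\cdot\alpha$ and $u\cdot\lambda_i\ge1$ for all $i$.*

*Proof:* By (1), multiplying $t$ by $c>0$ divides $\Lambda_t^{\ge}$, and hence $\omega^*_{\Lambda_t}$, by $c$. This leaves $\succcurlyeq^{mm}_{\Lambda_t}$ unchanged, so only $t\in(0,1]^m$ need be considered. Now apply Theorem 2. □

## 4 Rescaling of Inputs and Features

In this section $D$ ranges over the $n\times n$ diagonal matrices with strictly positive diagonal entries.

**Definition 3 (SF(Λ) and SIF(Λ)).** A vector $u$ is in SF(Λ) if $u\in\Lambda^{\ge}$ and, for some $D$, $\|Du\|\le\|Dw\|$ for all $w\in\Lambda^{\ge}$. The set SIF(Λ) is the union of the sets $\mathrm{SF}(\Lambda_t)$ over $t\in(0,1]^m$.

Since $Dw\cdot D^{-1}\lambda=w\cdot\lambda$, the map $w\mapsto Dw$ is a bijection from $\Lambda^{\ge}$ onto $(D^{-1}\Lambda)^{\ge}$. Hence $D^{-1}\Lambda$ is consistent, and

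$$u\in\mathrm{SF}(\Lambda)\iff Du=\omega^*_{D^{-1}\Lambda}\text{ for some }D.\tag{2}$$

Vectors $u$ and $\mu$ *agree on signs* if, in each coordinate, they are both positive, both negative or both zero. This holds exactly when $\mu=D^2u$ for some $D$. Indeed, $D^2$ preserves signs, and conversely one can take $D_{jj}=\sqrt{\mu(j)/u(j)}$ where $u(j)\neq0$, and $D_{jj}=1$ elsewhere.

### 4.1 Simultaneous Rescaling

The definition of SIF(Λ) fixes the input scaling first and then varies the feature scaling. Taking them in the opposite order lets us apply Theorem 2 directly, with no need for a characterisation of SF(Λ).

**Theorem 4** (Theorem 13 of [Montazery and Wilson, 2017]). *For finite consistent Λ, $u\in\mathrm{SIF}(\Lambda)$ if and only if $u\in\Lambda^{\ge}$ and $u$ agrees on signs with some element of $\mathrm{co}(\Lambda)$.*

*Proof:* We have $D^{-1}(\Lambda_t)=(D^{-1}\Lambda)_t$. Applying (2) to $\Lambda_t$, and then Theorem 2 to $D^{-1}\Lambda$, gives

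$$\begin{aligned}
u\in\mathrm{SIF}(\Lambda)
&\iff Du\in\mathrm{SI}(D^{-1}\Lambda)\text{ for some }D\\
&\iff Du\in \mathrm{co}(D^{-1}\Lambda)\cap(D^{-1}\Lambda)^{\ge}\text{ for some }D\\
&\iff u\in\Lambda^{\ge}\text{ and }D^2u\in\mathrm{co}(\Lambda)\text{ for some }D.\qquad\square
\end{aligned}$$

### 4.2 Rescaling of Features Alone

The same construction also recovers the earlier result on features. Let $T_\Lambda(u)=\{\lambda\in\Lambda:u\cdot\lambda=1\}$. The next lemma is the familiar support vector expansion [Cortes and Vapnik, 1995].

**Lemma 5.** *For finite consistent Λ, $u=\omega^*_\Lambda$ if and only if $u\in\Lambda^{\ge}\cap\mathrm{co}(T_\Lambda(u))$.*

*Proof:* ⇒: The proof of Theorem 2, with every $t_i=1$, gives $u=p/\|p\|^2\in\Lambda^{\ge}$ for a convex combination $p=\sum_i c_i\lambda_i$. Then $\sum_i c_i(u\cdot\lambda_i-1)=u\cdot p-1=0$. Every term is non-negative, so $c_i=0$ unless $\lambda_i\in T_\Lambda(u)$.

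⇐: If $w\in\Lambda^{\ge}$, then $w\cdot\lambda\ge u\cdot\lambda$ for all $\lambda\in T_\Lambda(u)$. Hence $w\cdot u\ge u\cdot u$, and Lemma 1 applies. □

**Theorem 6** (Theorem 12 of [Montazery and Wilson, 2017]). *For finite consistent Λ, $u\in\mathrm{SF}(\Lambda)$ if and only if $u\in\Lambda^{\ge}$ and $u$ agrees on signs with some element of $\mathrm{co}(T_\Lambda(u))$.*

*Proof:* We have $T_{D^{-1}\Lambda}(Du)=D^{-1}T_\Lambda(u)$. So, by Lemma 5, $Du=\omega^*_{D^{-1}\Lambda}$ if and only if $u\in\Lambda^{\ge}$ and $D^2u\in\mathrm{co}(T_\Lambda(u))$. Now apply (2). □

## 5 Infinite Sets of Inputs

The model in [Montazery and Wilson, 2017] has finitely many inputs, but the theorems there are worded for any $\Lambda\subseteq\mathbb R^n$. To cover that reading, let $t$ range over the functions $\Lambda\to(0,1]$ for which $\Lambda_t=\{t(\lambda)\lambda:\lambda\in\Lambda\}$ is consistent. Other scalings have no maximum margin vector.

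**Proposition 7.** *Theorems 2 and 4 hold for every non-empty consistent $\Lambda\subseteq\mathbb R^n$ when $\mathrm{co}(\Lambda)$ is replaced by its closure.*

*Proof:* In the first half of the proof of Theorem 2, take $P$ to be the closed convex hull of $\Lambda_t$. Being closed and non-empty, $P$ has a point $p$ of least norm, and $p$ lies in the closure of co(Λ). The inequality $w\cdot p\ge1$ holds by continuity, and the rest is unchanged.

In the second half, $\Lambda_t$ is consistent because $u\in\Lambda_t^{\ge}$. For $w\in\Lambda_t^{\ge}$, the inequality $w\cdot x\ge u\cdot x$ extends from $x\in\mathrm{co}(\Lambda)$ to the closure, and so to $x=u$.

The proof of Theorem 4 carries over because $D^{-1}$ commutes with taking closures. □

The closure cannot be dropped from either statement.

**Example 2.** Let $\Lambda=\{(1,1/k):k=1,2,\dots\}$ and $u=(1,0)\in\Lambda^{\ge}$. Letting $k\to\infty$ shows that $w\cdot u\ge1=u\cdot u$ for all $w\in\Lambda^{\ge}$. So $u=\omega^*_\Lambda$, which belongs to both SI(Λ) and SIF(Λ). However, every non-zero element of co(Λ) has a positive second coordinate. Thus no element of co(Λ) equals $u$ or agrees on signs with it.

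## 6 Summary and Discussion

For finite consistent inputs, Theorem 2 reduces to two formulas. The formula $u=p/\|p\|^2$ takes a scaling to its weight vector, and $t_i=1/(u\cdot\lambda_i)$ takes a weight vector to a scaling. The only existence theorem used is that a continuous function attains its minimum on a non-empty compact set.

The proof in [Montazery and Wilson, 2017] applies the nearest point criterion (their Lemma 6) to a translate of the dual cone, and then invokes Farkas' lemma. The usual geometric proof of that lemma shows that finitely generated cones are closed, and then runs a second nearest point argument. The proof here uses the same criterion: Lemma 1 and the derivative computation are its two directions. Because the derivative is taken in the convex hull of the inputs, one nearest point argument suffices. The dual cone, the closedness of co(Λ), Farkas' lemma and both intermediate propositions are all removed. This comparison is with the conference paper; I have not examined the proofs in the longer accounts.

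One could also obtain $\omega^*_{\Lambda_t}\in\mathrm{co}(\Lambda)$ by quoting the Karush–Kuhn–Tucker conditions. Their necessity for linear constraints is a form of Farkas' lemma, so that route moves the difficulty into the citation. In Section 3.1 this step is proved in full.

## References

[Bennett and Bredensteiner, 2000] Kristin P. Bennett and Erin J. Bredensteiner. Duality and geometry in SVM classifiers. In *Proceedings of ICML 2000*, pages 57–64, 2000.

[Cortes and Vapnik, 1995] Corinna Cortes and Vladimir Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

[Hanneke and Kontorovich, 2026] Steve Hanneke and Aryeh Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[Joachims, 2002] Thorsten Joachims. Optimizing search engines using clickthrough data. In *Proceedings of KDD 2002*, pages 133–142, 2002.

[Keerthi *et al.*, 2000] S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy. A fast iterative nearest point algorithm for support vector machine classifier design. *IEEE Transactions on Neural Networks*, 11(1):124–136, 2000.

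[Montazery, 2018] Mojtaba Montazery Hedeshi. *Preference Inference Based on Maximising Margin*. PhD thesis, University College Cork, 2018.

[Montazery and Wilson, 2017] Mojtaba Montazery and Nic Wilson. Dominance and optimisation based on scale-invariant maximum margin preference learning. In *Proceedings of IJCAI 2017*, pages 1209–1215, 2017.

[Montazery and Wilson, 2021] Mojtaba Montazery and Nic Wilson. Scaling-invariant maximum margin preference learning. *International Journal of Approximate Reasoning*, 128:69–101, 2021.

[Wilson and Montazery, 2016] Nic Wilson and Mojtaba Montazery. Preference inference through rescaling preference learning. In *Proceedings of IJCAI 2016*, pages 2203–2209, 2016.

[Wolfe, 1976] Philip Wolfe. Finding the nearest point in a polytope. *Mathematical Programming*, 11:128–149, 1976.
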